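\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\balpha}{\bar\alpha}
\newcommand{\btheta}{\bar\theta}
\newcommand{\bxu}{\bar x_U}
\newcommand{\de}{\mathrm{d}}
\newcommand{\prooflink}[1]{\begin{center}\hyperlink{#1}{\texttt{[Link to Proof]}}\end{center}}

\title{A Short Proof of Anchor Uniqueness\\ for a Stablecoin Primary Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primary market maker of Klages-Mundt and Schuldenzucker redeems a stablecoin along a piecewise-linear price curve indexed by an anchor point. Their main theorem states that, at a fixed supply and redemption level, the remaining reserve is strictly increasing in the anchor reserve, as long as the reserve ratio lies strictly between its floor and 1. The original proof solves for the parameters of the curve and then differentiates region by region. We give a short proof of the full theorem from the definition of the mechanism. We first observe that the reserve ratio is a running minimum. We then compare two anchor points directly by one concavity argument. The proof needs no formulas for the parameters and no partition into regions.
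\end{abstract}

\section{Introduction}

A stablecoin with less than a dollar of reserves per coin cannot redeem every coin at par, and so it needs a rule for lowering its redemption price. Klages-Mundt and Schuldenzucker \cite{KMS} designed such a rule, the \emph{primary market automated market maker (P-AMM)}, for the Gyroscope stablecoin. As redemptions accumulate, the P-AMM pays \$1 at first, then lowers its price linearly, and finally holds the price fixed once it has fallen to the reserve ratio.

\paragraph{The reconstruction problem}
The price curve is specified in terms of an \emph{anchor point}, a hypothetical state in which nothing has been redeemed yet. The protocol sees only its current state and has to infer the anchor point from it. Theorem~1 of \cite{KMS} shows that this inference is unambiguous when the reserve ratio is strictly between a prescribed floor and 1: starting with a larger reserve leaves a larger reserve after the same number of redemptions. The path properties and the on-chain implementation in \cite{KMS} rest on this theorem.

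\paragraph{The difficulty}
A system with a larger reserve also pays more. It may hold the peg for longer, let the price fall more slowly, or stop the fall earlier. One has to show that these extra payments do not use up its initial lead.

\subsection{This Paper}

We prove the theorem from the optimization rule that defines the curve, without solving the optimization problem. After recalling the model (Section~\ref{sec:model}), we take two steps (Section~\ref{sec:uniqueness}).
\begin{itemize}
\item We consider the reserve that would remain if the price never stopped falling. The actual reserve ratio is the running minimum of the corresponding ratio, and a choice of parameters is admissible exactly when this reserve never falls below a fixed line (Lemma~\ref{lem:min}).
\item We show that if the richer system lost its lead above the floor, then by concavity the poorer system would never touch that line. Both systems would then use the same parameters, in which case the lead cannot be lost (Theorem~\ref{thm:main}).
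\end{itemize}
The complete argument is in Appendix~\ref{apx:proofs} and uses only elementary calculus. Our setting is that of the original theorem: redemptions within one block, no fees, and arbitrary fixed static parameters.

\subsection{Anchor Uniqueness: Related Work}

The model and the theorem are due to \cite{KMS}, which contains the only earlier proof we know of. That proof derives closed forms for the curve and its parameters (Propositions~2--5 and Lemma~2 there), partitions the state space according to the branches of these formulas, and eliminates some of the regions (Proposition~1 and Corollary~1). It then shows that the derivative with respect to the anchor reserve is positive in each remaining region, four of which need separate calculations. Our two steps replace this whole chain.

We borrow the auxiliary price $p^U$ from \cite{KMS}, where it is also noted that the reserve ratio is lowest at the point where the decay stops. Lemma~\ref{lem:min} is a form of the textbook fact that an average is stationary where it equals the marginal value. Comparing optimizers without differentiating them is the approach of monotone comparative statics \cite{MS}, and deriving inequalities from a limit on sign changes is classical (see, e.g., \cite{KN}). We use no result from these papers. Recent work on stablecoin reserves treats other mechanisms, such as constant mint and redeem prices \cite{MF} and interventions in a liquidity pool \cite{CSD}.

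\section{Redemption Curve Model}\label{sec:model}

This section restates the definitions of \cite[Sections~4--5 and Appendix~C]{KMS}. We write $s_+=\max(s,0)$.

\subsection{State and Anchor Point}

An anchor point consists of a reserve value $b_a$ and a supply $y_a>0$. It determines a marginal redemption price $p$. After $x\in[0,y_a)$ coins have been redeemed, the \emph{reserve value} and the \emph{reserve ratio} are
\[
b(x;b_a)=b_a-\int_0^x p(t)\,\de t,
\qquad
r(x;b_a)=\frac{b(x;b_a)}{y_a-x}.
\]
We fix $y_a$ and the following \emph{static parameters}.
\begin{center}
\begin{tabular}{c|l}
\textbf{Parameter} & \textbf{Role}\\
\hline
$\balpha\in(0,\infty)$ & smallest permitted slope of the price decay\\
$\bxu\in[0,\infty]$ & latest permitted start of the price decay\\
$\btheta\in[0,1]$ & floor on the reserve ratio
\end{tabular}
\end{center}
The decay always starts within $[0,y_a]$, so any cap $\bxu>y_a$ has the same effect as $\bxu=y_a$. We may therefore assume $\bxu\le y_a$.

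We call $b_a$ \emph{non-trivial} if $\btheta<b_a/y_a<1$. For other values the price is constant. If $b_a/y_a\ge1$, it is $1$, and $r\ge1$ throughout. If $b_a/y_a\le\btheta$, it is $b_a/y_a$, and $r=b_a/y_a\le\btheta$ throughout.

\subsection{Choice of Dynamic Parameters}

Let $b_a$ be non-trivial. Consider a \emph{pair} $(\alpha,x_U)$, consisting of a slope $\alpha>0$ and a point $x_U\in[0,y_a]$ at which the decay starts. If the decay never stopped, the price, the reserve value, and the reserve ratio would be
\begin{equation}\label{eq:unstopped}
\begin{gathered}
p^U(t)=1-\alpha(t-x_U)_+,\\
B(t)=b_a-t+\frac\alpha2(t-x_U)_+^2,
\qquad
R(t)=\frac{B(t)}{y_a-t}.
\end{gathered}
\end{equation}
As in \cite{KMS}, the ratio at $t=y_a$ is understood as a limit from the left.

The P-AMM stops the decay at the point $x_L\in[0,y_a]$ where $p^U(x_L)=R(x_L)$. This common value is denoted $r_L$, and the redemption curve is
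\[
p(t)=p^U(\min(t,x_L)).
\]
The pair is \emph{admissible} for $b_a$ if $x_L$ exists and $r_L\ge\btheta$. The mechanism chooses its pair as follows.
\begin{quote}
\textbf{Selection rule.} Among the admissible pairs with $\alpha\ge\balpha$ and $x_U\le\bxu$, first minimize $\alpha$ and then maximize $x_U$.
\end{quote}
In particular, $(\balpha,\bxu)$ is selected whenever it is admissible. Appendix~\ref{apx:formulas} confirms that the rule always has a solution and that this solution agrees with the formulas in \cite{KMS}. Our proof does not use those formulas.

\section{Uniqueness of the Anchor Point}\label{sec:uniqueness}

We now compare two anchor reserves, each with its own selected pair.

\begin{theorem}\label{thm:main}
Fix $y_a$, $\balpha$, $\bxu$, $\btheta$, and $x\in[0,y_a)$. Let $b_a<\tilde b_a$ be non-trivial, and let their pairs be chosen by the selection rule. Then
\[
b(x;b_a)<b(x;\tilde b_a),
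\]
unless $r(x;b_a)=r(x;\tilde b_a)=\btheta$.
\end{theorem}

Theorem~1 of \cite{KMS} asserts the same inequality when both reserve ratios lie in $(\btheta,1)$. That hypothesis makes both anchor reserves non-trivial and excludes the exception, so the original statement follows in full. In the exceptional case the two reserve values are equal. Hence we also obtain weak monotonicity at the floor, which \cite{KMS} uses in its study of path deficiency.

The proof rests on the following lemma, which removes $x_L$ from the problem.

\begin{lemma}\label{lem:min}
Let $b_a$ be non-trivial and let $(\alpha,x_U)$ be any pair.
\begin{enumerate}
\item If $x_L$ exists, it is unique, and the resulting reserve ratio is
\begin{equation}\label{eq:min}
r(x)=\min_{0\le t\le x}R(t)\qquad\text{for all }x\in[0,y_a).
\end{equation}
\item The pair is admissible if and only if
\begin{equation}\label{eq:floor}
B(t)\ge\btheta\,(y_a-t)\qquad\text{for all }t\in[0,y_a].
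\end{equation}
\end{enumerate}
\end{lemma}
\prooflink{pf:min}

Condition \eqref{eq:floor} becomes easier to satisfy as $b_a$ grows, so the richer system never selects a steeper slope. Measure its lead by the difference of the two functions $B$. The lead is positive while the poorer system redeems at par, and it is concave afterwards. Once lost, it is therefore never regained. If it were lost while the poorer system is above the floor, that system would satisfy \eqref{eq:floor} strictly everywhere. The selection rule leaves such slack only at $(\balpha,\bxu)$, and the richer system would then select this pair too.
\begin{center}\hyperlink{pf:main}{\texttt{[Link to Proof of Theorem~\ref*{thm:main}]}}\end{center}

\begin{corollary}\label{cor:unique}
Fix the static parameters. A state with redemption level $x\ge0$, reserve value $b$, and supply $y>0$ such that $\btheta<b/y<1$ arises from at most one anchor point.
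\end{corollary}
\prooflink{pf:unique}

\section{Concluding Remarks}

Anchor uniqueness follows from three features of the P-AMM: a larger reserve admits more pairs, the selection rule leaves no slack unless both parameters are at their bounds, and the lead of one system over another is concave once the poorer one leaves the peg. The last feature uses the linearity of the price decay, so other shapes, such as the sigmoidal curves suggested in \cite{KMS}, would need a substitute for it. The regions of \cite{KMS} play no role in uniqueness, but they remain useful for computing the anchor point on-chain.

\begin{thebibliography}{9}

\bibitem{CSD}
A.~Chepurnoy, A.~Saxena, and L.~D'Angelo.
Dexy: A simple stablecoin design based on an algorithmic central bank.
arXiv:2610.03841, 2026.

\bibitem{KN}
S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13(4):1251--1279, 1963.

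\bibitem{KMS}
A.~Klages-Mundt and S.~Schuldenzucker.
Designing autonomous markets for stablecoin monetary policy.
arXiv:2212.12398, 2022.

\bibitem{MS}
P.~Milgrom and C.~Shannon.
Monotone comparative statics.
\emph{Econometrica}, 62(1):157--180, 1994.

\bibitem{MF}
K.~Molinet and A.~Filos-Ratsikas.
A theoretical approach to stablecoin design via price windows.
arXiv:2602.15981, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}\label{apx:proofs}

\subsection{Technical Lemma}

\paragraph{Lemma~\ref{lem:min}}\hypertarget{pf:min}{}
\begin{proof}
Let $h(t)=B(t)-p^U(t)(y_a-t)$. The equation defining $x_L$ is equivalent to $h(x_L)=0$. This includes the endpoint $y_a$, where $R$ has a finite limit exactly when $B(y_a)=0$, and that limit is $-B'(y_a)=p^U(y_a)$.

The function $h$ is continuous. It equals $b_a-y_a<0$ on $[0,x_U]$ and has derivative $\alpha(y_a-t)>0$ on $(x_U,y_a)$. So $x_L$ exists if and only if $h(y_a)=B(y_a)\ge0$, and it is then unique. Since $R'(t)=h(t)/(y_a-t)^2$, the ratio $R$ decreases before $x_L$ and increases after it.

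Redeeming at the reserve ratio leaves that ratio unchanged, so $r(x)=R(\min(x,x_L))$. This gives \eqref{eq:min}. Moreover, $r_L=\inf_{0\le t<y_a}R(t)$. The pair is thus admissible if and only if $B(y_a)\ge0$ and $R\ge\btheta$ on $[0,y_a)$, which is \eqref{eq:floor}.
\end{proof}

\subsection{Main Results}

\paragraph{Theorem~\ref{thm:main}}\hypertarget{pf:main}{}
\begin{proof}
Let $(\alpha,x_U)$ be the pair selected for $b_a$, and mark everything that belongs to $\tilde b_a$ with a tilde. Raising the anchor reserve with the pair held fixed raises $B$. By \eqref{eq:floor}, the pair $(\alpha,x_U)$ is therefore admissible for $\tilde b_a$, and so $\tilde\alpha\le\alpha$. The lead
\[
D(t):=\tilde B(t)-B(t)
=\tilde b_a-b_a+\frac{\tilde\alpha}2(t-\tilde x_U)_+^2-\frac\alpha2(t-x_U)_+^2
\]
is positive on $[0,x_U]$. It is concave on $[x_U,y_a]$, because there $D'$ is continuous and piecewise linear with slopes $-\alpha$ or $\tilde\alpha-\alpha$.

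Suppose that the theorem fails, so that $\tilde r(x)\le r(x)$ and these ratios are not both $\btheta$. Lemma~\ref{lem:min} gives $\tilde r(x)\ge\btheta$, and hence $r(x)>\btheta$. By \eqref{eq:min}, there is a $z\in[0,x]$ with
\[
\tilde R(z)=\tilde r(x)\le r(x)\le R(z).
\]
Thus $D(z)\le0$, which forces $z>x_U$. Since $D(x_U)>0$, concavity gives $D<0$ on $(z,y_a]$. Using \eqref{eq:min} for $b_a$ and \eqref{eq:floor} for $\tilde b_a$, we obtain
\begin{alignat*}{2}
B(t)&\ge r(x)(y_a-t)>\btheta\,(y_a-t)&\qquad&\text{for }0\le t\le x,\\
B(t)&>\tilde B(t)\ge\btheta\,(y_a-t)&&\text{for }x<t\le y_a.
\end{alignat*}

So \eqref{eq:floor} holds strictly for $b_a$ on the compact interval $[0,y_a]$. As $B$ is jointly continuous in $(t,\alpha,x_U)$, every pair close enough to $(\alpha,x_U)$ is also admissible for $b_a$. It follows that $(\alpha,x_U)=(\balpha,\bxu)$, since otherwise the selection rule would have lowered $\alpha$ or raised $x_U$. This pair is admissible for $\tilde b_a$, so it is selected for $\tilde b_a$ as well. But then $D$ is the positive constant $\tilde b_a-b_a$, contradicting $D(z)\le0$.
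\end{proof}

\paragraph{Corollary~\ref{cor:unique}}\hypertarget{pf:unique}{}
\begin{proof}
The anchor supply must be $y_a=x+y$. Since $\btheta<b/y<1$, the anchor reserve must be non-trivial and the exception in Theorem~\ref{thm:main} does not apply. So two different anchor reserves cannot both give the value $b$ at $x$.
\end{proof}

\section{Agreement with the Explicit Formulas}\label{apx:formulas}

Section~5 of \cite{KMS} describes the dynamic parameters both by the selection rule and by closed forms. For readers who take the closed forms as the definition, we recover them from Lemma~\ref{lem:min}. Write $\theta=1-\btheta$ and $\Delta_a=y_a-b_a$.

\begin{proposition}[{\cite[Propositions~3--5]{KMS}}]
For non-trivial $b_a$, the selection rule has the unique solution $\alpha=\max(\balpha,\hat\alpha)$, $x_U=\min(\bxu,\hat x_U(\alpha))$, where
\[
\hat\alpha=
\begin{cases}
\dfrac{2\Delta_a}{y_a^2} & \text{if }2\Delta_a\le\theta y_a,\\[10pt]
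\dfrac{\theta^2}{2(b_a-\btheta y_a)} & \text{otherwise},
\end{cases}
\qquad
\hat x_U(\alpha)=
\begin{cases}
y_a-\sqrt{\dfrac{2\Delta_a}{\alpha}} & \text{if }2\alpha\Delta_a\le\theta^2,\\[10pt]
y_a-\dfrac{\Delta_a}{\theta}-\dfrac{\theta}{2\alpha} & \text{otherwise}.
\end{cases}
\]
For this pair, $x_L=y_a-\sqrt{(y_a-x_U)^2-2\Delta_a/\alpha}$.
\end{proposition}

\begin{proof}
For any pair, put $w=y_a-x_U$. The function
\[
B(t)-\btheta(y_a-t)=\theta(y_a-t)+\frac\alpha2(t-x_U)_+^2-\Delta_a
\]
attains its minimum over $[0,y_a]$ at $t=x_U+\min(w,\theta/\alpha)$. By \eqref{eq:floor}, the pair is admissible if and only if
\[
\Delta_a\le G(\alpha,w):=
\begin{cases}
\alpha w^2/2 & \text{if }\alpha w\le\theta,\\
\theta w-\theta^2/(2\alpha) & \text{otherwise}.
\end{cases}
\]
The function $G$ is continuous and strictly increasing in $w$, with $G(\alpha,0)=0$. Also, $G(\alpha,y_a)$ increases strictly from $0$ to $\theta y_a$ as $\alpha$ runs through $(0,\infty)$. Since $0<\Delta_a<\theta y_a$, there is a unique $\hat\alpha$ with $G(\hat\alpha,y_a)=\Delta_a$. No pair with $\alpha<\hat\alpha$ is admissible. For $\alpha\ge\hat\alpha$, the admissible values of $x_U$ form the interval $[0,\hat x_U(\alpha)]$, where $G(\alpha,y_a-\hat x_U(\alpha))=\Delta_a$. The rule therefore selects the stated maximum and minimum.

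Solving the two equations on each branch of $G$ gives the displayed formulas. In each formula, the condition says that the solution from the first branch lies in that branch. Finally, $x_L$ is the zero on $[x_U,y_a]$ of $h(t)=\frac\alpha2\bigl(w^2-(y_a-t)^2\bigr)-\Delta_a$.
\end{proof}

\end{document}
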